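\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Concentration inequality using a guess\\ chosen after the observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kato's inequality compares a sum of correlated $[0,1]$-valued random variables with
the sum of their conditional expectations. It bounds the probability of a deviation by
$e^{-t}$, provided that a guess $g\in(-1,1)$ of the bias is fixed beforehand. Under the
same premise, we improve the bound by a factor of order $t^{-(1-g^2)/2}$, and we allow
the guess to be chosen after the observation. If it is chosen from $[-\delta,\delta]$,
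where $0<\delta<1$, the worst-case probability has the exact order
$t^{\delta^2-1/2}(\log t)^{-\delta^2}e^{-t}$, whereas the method of mixtures gives
$t^{1/2}e^{-t}$. In particular, for large $t$, Kato's bound remains valid for a guess
chosen afterwards if and only if $\delta\le1/\sqrt2$. This answers a question of Kato
on the envelope of his linear boundaries.
\end{abstract}

\section{Introduction}

The sum of a sequence of bounded random variables is, with high probability, close to
the sum of their conditional expectations given the past, however the variables are
correlated. The Azuma--Hoeffding inequality \cite{Azuma,Hoeffding} expresses this fact
using only the range of the variables. It is wasteful when the variables are biased
towards one end of the range, because their variances are then small.

Kato \cite{Kato} removed this defect without adding a premise. He let the boundary
between typical and atypical deviations be a linear function of the observed sum, with
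a slope determined by a guess of the bias. The inequality is valid for every guess and
efficient for a correct one. It is now a standard tool in security proofs of quantum key
distribution; see, e.g., \cite{Jiang,MZTC,Navarrete}. It has two limitations.

The first is that the guess must be fixed before the observation. Kato asked whether
the envelope of his linear boundaries could be used instead, which amounts to choosing
the best guess afterwards. The closest result is that of Mannalath, Zapatero, Tamaki and
Curty \cite{MZTC}, who use the method of mixtures \cite{Howard,Robbins}. To cover a fixed
range of biases, this method multiplies the bound $e^{-t}$ by a factor of order $\sqrt t$.

The second is that the bound is purely exponential. For a constant boundary, such bounds
are known to miss a factor of order $1/\sqrt t$ \cite{Bentkus,Pinelis,Talagrand}. Those
results do not cover a boundary with a nonzero slope, and we will see that the factor
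$1/\sqrt t$ is then false.

We give one inequality that removes both limitations, and we show that its order is
optimal. Let $\delta$ be the largest admitted bias. Roughly speaking, a choice among $K$
guesses costs $K^{\delta^2}$ instead of $K$, and the missing factor is
$t^{-(1-\delta^2)/2}$. A fixed interval behaves like about $\sqrt t$ guesses, so the two
effects balance at $\delta^2=1/2$.

Section 2 contains the statements and Section 3 the ideas behind them. The upper bounds
are proved in Section 4 and the lower bound in Section 5. Section 6 compares the results
with earlier ones, and Section 7 lists what remains open.

\section{Main result}

Throughout, $X_1,\dots,X_n$ are random variables adapted to a filtration $\{\F_m\}$, with
$0\le X_m\le1$. We write $p_m=E(X_m|\F_{m-1})$ and
\[
D=\frac1n\sum_{m=1}^n(p_m-X_m),\qquad \Delta=1-\frac2n\sum_{m=1}^nX_m,\qquad
U=\Delta-\frac43D=1-\frac2{3n}\sum_{m=1}^n(2p_m+X_m).
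\]
Note that $|U|\le1$. Theorem 1 of \cite{Kato} states that
\begin{equation}\label{kato}
P\big(\sqrt n\,D\ge b-a\Delta\big)\le e^{-t},\qquad
t=\frac{2(b^2-a^2)}{(1+\frac{4a}{3\sqrt n})^2}.
\end{equation}
This is nontrivial only for $b>|a|$ and $a>-\sqrt n/2$. We use $t$ and the \emph{guess}
$g=a/b$ as parameters. For $|g|<1$ and $t>0$, define
\[
x(g)=\sqrt{\frac t{2n(1-g^2)}},\qquad A(g,t)=\{D\ge x(g)(1-gU)\}.
\]
For the parameters in \eqref{kato} we have $x(g)=b/(\sqrt n+4a/3)$, and $A(g,t)$ is exactly
the event in \eqref{kato}. The guess $g$ predicts that the average of the variables is
about $(1-g)/2$. When $|U|<1$, the boundary is lowest at $g=U$, where it equals
$\sqrt{t(1-U^2)/(2n)}$. This is the envelope in Kato's question.

For a compact interval $J\subset(-1,1)$, which may be a single point, put
\[
A(J,t)=\bigcup_{g\in J}A(g,t),\qquad \delta=\max_{g\in J}|g|,\qquad
L=\int_J\frac{dg}{1-g^2}.
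\]
A bound on $P(A(J,t))$ allows us to choose $g\in J$ after the observation.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every $n\in\mathbb N$, every sequence as
above, every $t\ge1$ and every compact interval $J\subset(-1,1)$,
\begin{equation}\label{upper}
P(A(J,t))\le C\,(1+L\sqrt t)^{\delta^2}\,t^{-(1-\delta^2)/2}\,e^{-t}.
\end{equation}
\end{theorem}

Taking $J=\{a/b\}$, we may multiply the right side of \eqref{kato} by
$Ct^{-(1-a^2/b^2)/2}$. The next theorem shows that both powers in \eqref{upper} are
attained.

\begin{theorem}\label{lower}
For every $\delta_0\in(0,1)$ there are $c>0$ and $t_0$ with the following property. Let
$t\ge t_0$, $\delta\le\delta_0$ and $0\le L\le1/\log t$. Then for every sufficiently large
$n$ there is a $\{0,1\}$-valued sequence such that
\[
P(A(J,t))\ge c\,(1+L\sqrt t)^{\delta^2}\,t^{-(1-\delta^2)/2}\,e^{-t}.
\]
\end{theorem}

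Longer intervals are treated by cutting them into short ones. Let $P^*(J,t)$ be the
supremum of $P(A(J,t))$ over all $n$ and all sequences.

\begin{corollary}\label{threshold}
Fix $J$ of positive length. As $t\to\infty$,
\[
P^*(J,t)\asymp t^{\delta^2-1/2}(\log t)^{-\delta^2}e^{-t},
\]
with constants depending on $J$. Hence $e^tP^*(J,t)$ tends to $0$ if
$\delta\le1/\sqrt2$, and to $\infty$ if $\delta>1/\sqrt2$.
\end{corollary}

\begin{proof}
Cut $[0,\delta]$ and $[-\delta,0]$ at the points $\pm\delta_i$, where
$\delta_i=\delta-i/\log t\ge0$. Since $\delta_i^2\le\delta^2-i\delta/\log t$,
Theorem \ref{main} bounds the contribution of a piece with outer end $\pm\delta_i$ by
$C_\delta(\sqrt t/\log t)^{\delta^2}t^{-(1-\delta^2)/2}e^{-t}e^{-i\delta/2}$.
Summing over $i$ gives the upper bound. For the lower bound, apply Theorem \ref{lower} to
a subinterval of $J$ that has $L=1/\log t$ and contains $\delta$ or $-\delta$.
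\end{proof}

Thus, for large $t$, a prediction of the average anywhere between $0.147$ and $0.853$ may
be made after the observation at no cost relative to \eqref{kato}. If we let $t$ depend on
$g$, we need no prior knowledge at all.

\begin{corollary}\label{free}
For $T\ge3$, let
\[
t(g)=T+\Big(g^2-\frac12\Big)\log T+(1-g^2)\log\log T+2\log(1+|\artanh g|).
\]
Then $P\big(\bigcup_{|g|<1}A(g,t(g))\big)\le Ce^{-T}$ with an absolute constant $C$. This
becomes false if the coefficient $g^2-\frac12$ is lowered by a constant $\varepsilon>0$ on
any interval of positive length.
\end{corollary}

\begin{proof}
Cut the axis of $\phi=\artanh g$ into cells of length $L=1/\log T$. Since
$|dt/d\phi|\le\log T+2$, the function $t(g)$ varies by at most $3$ on a cell. Let $t$ be
its minimum there, let $\phi$ be the outer end of the cell, and put $\delta=\tanh|\phi|$.
Then $T/2\le t\le CT(1+|\phi|)$, and $L\sqrt t$ is bounded away from $0$. By
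Theorem \ref{main}, the cell contributes at most
\[
Ct^{\delta^2-1/2}(\log T)^{-\delta^2}e^{-t}\le
\frac{C'e^{-T}}{(1+|\phi|)^{3/2}\log T}.
\]
These terms have sum $O(e^{-T})$. For the last claim, apply Theorem \ref{lower} to a
subinterval with $L=1/(2\log T)$, taking for $t$ the largest lowered value on it. The
resulting probability is at least $cT^\varepsilon e^{-T}/\log T$.
\end{proof}

We do not evaluate the constant in Theorem \ref{main}. Its two ingredients, however, are
explicit.

\begin{theorem}\label{explicit}
Let $n\in\mathbb N$ and $t>0$.

{\rm(i)} Let $g_1,\dots,g_K\in[-\delta,\delta]$ with $\delta<1$, and put $\bar x=x(\delta)$.
Then
\[
P\Big(\bigcup_{j=1}^KA(g_j,t)\Big)\le K^\gamma e^{-t},\qquad
\gamma=\min\Big\{1,\ \Big(\delta+\frac43\bar x\Big)^2e^{13\bar x}\Big\}.
\]

{\rm(ii)} Let $|g|<1$ and $\theta=1-g^2$. Then
\[
P(A(g,t))\le1.21\left(\frac2{1+\sqrt{1+3t/(8\theta)}}\right)^{\theta-10x(g)}e^{-t}.
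\]
\end{theorem}

For example, take $n=10^8$ and $t=50$. Sixteen guesses in $[-\frac12,\frac12]$ cost a
factor below $2.1$, and for the single guess $g=\frac12$ the bound \eqref{kato} is
multiplied by less than $0.53$. Bounds for deviations in the other direction follow on
replacing $X_m$ by $1-X_m$.

\section{Key ideas}

This section is informal. Behind \eqref{kato} lies a supermartingale $M_m(g)$. It is nearly
a martingale when $1-2p_m=g$, and otherwise it loses mass at a rate proportional to
$(1-2p_m-g)^2$. We put this loss to use.

\subsection{The first key}
The mean $p_m$ cannot suit two different guesses at once. Their supermartingales react
differently to $X_m$, but the resulting spread is also quadratic in the difference of the
guesses, so the loss can pay for it. Consequently $(\sum_jM_m(g_j)^r)^{1/r}$ is a
supermartingale for $r$ up to about $1/\delta^2$. The method of mixtures is the case $r=1$.

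\subsection{The second key}
Markov's inequality is efficient only if the sum ends very near the boundary. A correlated
sequence can steer itself there by varying $p_m$, but it then incurs the same loss. We
measure this by multiplying $M_m(g)$ by a Gaussian weight that narrows as $m$ approaches
$n$. A fractional power results. Fractional powers caused by steering are known for the
small-ball probabilities of controlled martingales \cite{AZ,GPZ}.

\subsection{The third key}
The same loss cannot be spent twice. However, the worst sequences select their bias near
the beginning and steer near the end. We therefore use the first key on the first three
quarters of the sequence and the second key on the last quarter. The lower bound is
constructed in two stages in the same way.

\section{Proof of Theorems \ref{main} and \ref{explicit}}

In this section, $C$ denotes absolute constants.

\subsection{One step}
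For a guess $g$, put $x=x(g)$, $y=gx$ and $\kappa=t/n=2(x^2-y^2)$. For a mean $p$ and a
value $s\in[0,1]$, put
\[
d=p-s,\qquad u=1-\tfrac23(2p+s),\qquad \xi(s)=d+yu-x,\qquad f(s)=\kappa+4x\xi(s).
\]
The function $\xi$ is affine with slope $-(1+\frac23y)$. When these functions are evaluated
at $X_i$, we always take $p=p_i$. Let
\[
Y_m=\sum_{i\le m}\xi(X_i),\qquad
M_m(g)=\exp\sum_{i\le m}f(X_i)=e^{m\kappa+4xY_m}.
\]
Then $A(g,t)=\{Y_n\ge0\}=\{M_n(g)\ge e^t\}$.

For $p,s\in(0,1)$, put $k=2d^2/(1-u^2)$ and $y_*=du/(1-u^2)$. Neither depends on $g$.
Expanding the squares gives two expressions for $R:=k-f(s)$:
\begin{equation}\label{R}
R=2\xi(s)^2+2(1-u^2)(y-y_*)^2
 =2(1-u^2)\Big(x-\frac d{1-u^2}\Big)^2+2x^2(u-g)^2.
\end{equation}

We write $E_s\Phi=(1-s)\Phi(0)+s\Phi(1)$, and $\kl(s\|p)$ for the binary relative entropy.
The next lemma combines the Gibbs variational formula with a slight refinement of the known
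bound $\kl(s\|p)\ge k$ (see \cite{Massart} and also \cite{MZC}).

\begin{lemma}\label{step}
Let $X\in[0,1]$ have mean $p\in(0,1)$, and let $e^\Phi$ be convex on $[0,1]$. There is
$s\in(0,1)$ such that
\[
\log Ee^{\Phi(X)}\le E_s\Phi-k-\frac{k^2}{18},\qquad
\Big|\log\frac{4s(1-s)}{1-u^2}\Big|\le|\Phi(1)-\Phi(0)|.
\]
\end{lemma}

\begin{proof}
Define $s$ by $\frac s{1-s}=\frac p{1-p}e^{\Phi(1)-\Phi(0)}$. By convexity,
$\log Ee^{\Phi(X)}\le\log E_pe^\Phi=E_s\Phi-\kl(s\|p)$. Taylor's formula gives
\[
\kl(s\|p)=\frac{d^2}2E\Big(\frac1V+\frac1{1-V}\Big),
\]
where $V=p-vd$ and $v$ has density $2(1-v)$ on $[0,1]$. The variable $V$ has mean
$\mu=(1-u)/2$ and variance $d^2/18$. The identity
$\frac1V=\frac1\mu-\frac{V-\mu}{\mu^2}+\frac{(V-\mu)^2}{\mu^2V}$ gives
$E\frac1V\ge\frac1\mu+\frac{d^2}{18\mu^2}$, and the same argument applies to $1-V$. Since
$k=d^2/(2\mu(1-\mu))$ and $\mu^{-2}+(1-\mu)^{-2}\ge\frac12(\mu(1-\mu))^{-2}$, we obtain
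$\kl(s\|p)\ge k+k^2/18$.

The second claim holds because $\mu$ lies between $s$ and $p$, and $\log(v(1-v))$ is a
$1$-Lipschitz function of $\log\frac v{1-v}$.
\end{proof}

We prove all one-step bounds for $0<p<1$. They extend to $p\in\{0,1\}$ by applying them to
Bernoulli variables and taking a limit.

If $\Phi$ is affine in $s$ and $\Phi(s)\le k+k^2/18$ for all $p,s$, Lemma \ref{step} shows
that $\exp\sum_{i\le m}\Phi(X_i)$ is a supermartingale. By \eqref{R}, this applies to
\[
f,\qquad (1+\kappa/9)f-\kappa^2/18,\qquad f+2x^2\big(\pm2v(u-g)-v^2\big)\quad(v>0).
\]
The first choice shows that $M_m(g)$ is a supermartingale. The other two give
\begin{align}
P(A(g,t))&\le e^{-t-t^2/(18n)},\label{far}\\
E\big(M_m(g)\,1\{|U_m-g|>v\}\big)&\le2e^{-2mx^2v^2}.\label{local}
\end{align}
Here and below, $U_m$ and $D_m$ denote $U$ and $D$ computed from the first $m$ variables.

\subsection{Several guesses}

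\begin{lemma}\label{norm}
In the setting of Theorem \ref{explicit}(i), let $r=1/\gamma$. Then
$F_m=(\sum_jM_m(g_j)^r)^{1/r}$ is a supermartingale.
\end{lemma}

Since $F_0=K^\gamma$ and $F_n\ge\max_jM_n(g_j)$, this proves Theorem \ref{explicit}(i).

\begin{proof}
We may assume $\gamma<1$, which forces $\bar x<3/8$. Condition on $\F_{m-1}$, and use the
subscript $j$ for quantities belonging to $g_j$. We have $F_m/F_{m-1}=e^{\Phi(X_m)}$, where
\[
e^{\Phi}=\Big(\sum_j\pi_je^{rf_j}\Big)^{1/r},\qquad
\pi_j=\frac{M_{m-1}(g_j)^r}{F_{m-1}^r},\qquad\sum_j\pi_j=1.
\]
The function $e^\Phi$ is convex, being a monotone norm of positive convex functions. The
slope of $f_j$ is $-4\lambda(y_j)$, where $\lambda(y)=(1+\frac23y)\sqrt{\kappa/2+y^2}$. All
the $y_j$ lie in $[-\delta\bar x,\delta\bar x]$, and on this interval
\[
0<\lambda\le\tfrac54\bar x,\qquad|\lambda'|\le\ell:=\delta+\tfrac43\bar x.
\]
Hence $|\Phi(1)-\Phi(0)|\le5\bar x$, and the number $s$ of Lemma \ref{step} satisfies
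$4s(1-s)\le e^{5\bar x}(1-u^2)$. It suffices to prove $E_s\Phi\le k$.

Let $y_0$ be the point of $[-\delta\bar x,\delta\bar x]$ nearest to $y_*$, and put
$v_j=4r(\lambda(y_j)-\lambda(y_0))$. Since $r\ell^2e^{13\bar x}=1$,
\[
|v_j|\le4r\ell|y_j-y_*|,\qquad|v_j|\le8r\ell\delta\bar x\le8\bar x.
\]
Let $Z$ be a Bernoulli variable with mean $s$. Jensen's inequality gives
\[
E_s\Phi=E\big(\Phi(Z)+4\lambda(y_0)(Z-s)\big)
\le\frac1r\log\sum_j\pi_je^{rf_j(s)}Ee^{-v_j(Z-s)}.
\]
The second derivative of $v\mapsto\log Ee^{-v(Z-s)}$ is at most $e^{|v|}s(1-s)$, by the
Lipschitz property used in Lemma \ref{step}. Therefore, by \eqref{R},
\[
\frac1r\log Ee^{-v_j(Z-s)}\le\frac{v_j^2}{2r}e^{8\bar x}s(1-s)
\le2(1-u^2)(y_j-y_*)^2\le k-f_j(s).
\]
Substituting this into the previous bound gives $E_s\Phi\le k$.
\end{proof}

\subsection{The missing factor}

\begin{lemma}\label{missing}
Let $\theta=1-g^2$. For $0\le m\le n$,
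\[
P(A(g,t)|\F_m)\le1.21\left(\frac2{1+\sqrt{1+\frac34(n-m)x^2}}\right)^{\theta-10x}
e^{-t}M_m(g).
\]
\end{lemma}

The case $m=0$ is Theorem \ref{explicit}(ii).

\begin{proof}
If $\theta\le10x$, Markov's inequality suffices. Assume $\theta>10x$, so that $x<1/10$, and
put $w_0=3x^2$. We first show that, for $0<w\le w_0$, $\eta=\sqrt{w/w_0}$ and
$\nu\in\mathbb R$, the function $\Phi=f-\nu\xi-w\xi^2/2$ satisfies
\begin{equation}\label{gauss}
\log Ee^{\Phi(X)}\le\frac{1+\eta}8\nu^2-\frac w8(\theta-9x)+\frac3{128}w\eta(1+\eta).
\end{equation}

Suppose that $\nu^2\ge w_0$. We drop the term $-w\xi^2/2$ and apply Lemma \ref{step} and
\eqref{R}. The left side of \eqref{gauss} is then at most
$-2\xi(s)^2-\nu\xi(s)\le\nu^2/8$. Since $\eta\nu^2\ge w$, this proves \eqref{gauss}.

Suppose that $\nu^2<w_0$. As $|\xi|\le1.2$, the derivative $d\Phi/d\xi=4x-\nu-w\xi$ lies in
$[1.9x,6.1x]$. Its square exceeds $w$, so $e^\Phi$ is convex. Also
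$|\Phi(1)-\Phi(0)|\le7x$. For the number $s$ of Lemma \ref{step},
\[
4E_s\xi^2\ge(1+\tfrac23y)^2\,4s(1-s)\ge(1-9x)(1-u^2)\ge\theta-9x-2|u-g|.
\]
By \eqref{R}, the number $\rho=\sqrt{R/2}$ is at least $|\xi(s)|$ and at least $x|u-g|$.
Hence
\[
\log Ee^{\Phi(X)}+\frac w8(\theta-9x)\le-2\rho^2+\Big(|\nu|+\frac w{4x}\Big)\rho
\le\frac18\Big(|\nu|+\frac w{4x}\Big)^2.
\]
The last square is at most $(1+\eta)\nu^2+(1+\eta^{-1})w^2/(16x^2)$, and $w=3x^2\eta^2$.
This proves \eqref{gauss}.

Now define
\[
\eta_i=\sqrt{w_i/w_0},\qquad\epsilon_i=\tfrac14(1+\eta_i)w_i,\qquad
w_{i+1}=(1-\epsilon_i)w_i,\qquad V_i(Y)=e^{4xY-w_iY^2/2}.
\]
Note that $0<\epsilon_i\le x$. With $w=w_i$ and $\nu=w_iY$, \eqref{gauss} reads
\[
e^\kappa EV_i(Y+\xi(X))\le c_iV_{i+1}(Y),\qquad
\log c_i=-\frac{w_i}8(\theta-9x)+\frac3{32}\epsilon_i\eta_i.
\]
We iterate this backwards from time $n$ and use $V_{n-m}(Y)\le e^{4xY}$. For every real $h$
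we get
\[
E(V_0(Y_n-h)|\F_m)\le e^{-4xh}e^{-t}M_m(g)\prod_{i<n-m}c_i.
\]
Since $V_0\ge1$ on $[0,\frac8{3x}]$, summing over $h=0,\frac8{3x},\frac{16}{3x},\dots$ gives
\[
P(Y_n\ge0|\F_m)\le(1-e^{-32/3})^{-1}e^{-t}M_m(g)\prod_{i<n-m}c_i.
\]

It remains to bound the product. First, $\eta_i-\eta_{i+1}\ge\epsilon_i\eta_i/2$, so
$\sum_i\epsilon_i\eta_i\le2$. Second,
\[
\log\frac{1+1/\eta_{i+1}}{1+1/\eta_i}\le\frac{(1-\epsilon_i)^{-1/2}-1}{1+\eta_i}
\le\frac{\epsilon_i}{2(1-\epsilon_i)(1+\eta_i)}\le\frac{w_i}{8(1-x)}.
\]
Third, $1/w_{i+1}\ge1/w_i+1/4$, so $\eta_{n-m}^{-2}\ge1+\frac34(n-m)x^2$. Together these give
\[
\prod_{i<n-m}c_i\le e^{3/16}
\left(\frac2{1+\sqrt{1+\frac34(n-m)x^2}}\right)^{(1-x)(\theta-9x)}.
\]
Finally, $(1-x)(\theta-9x)\ge\theta-10x$ and $e^{3/16}/(1-e^{-32/3})<1.21$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{main}}

\emph{Reduction to a grid.}
Write $g=\tanh\phi$, so that $J$ becomes an interval of length $L$. The boundary of $A(g,t)$
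is $\sqrt{\kappa/2}\,G(\phi)$, where $G(\phi)=\cosh\phi-U\sinh\phi>0$. Take
$K=1+\lceil L\sqrt t\rceil$ equally spaced points $\phi_j$, including the ends of the
interval, and put $g_j=\tanh\phi_j$. If $L>0$, the spacing $h$ is at most $1/\sqrt t$.
Since $G''=G$, for $0\le v\le h$ we have
\[
G(\phi_j+v)=\frac{\sinh(h-v)G(\phi_j)+\sinh(v)G(\phi_{j+1})}{\sinh h}
\ge\frac{\min\{G(\phi_j),G(\phi_{j+1})\}}{\cosh(h/2)}.
\]
As $t/\cosh^2(h/2)\ge t-\frac14$, it follows that
$A(J,t)\subset\bigcup_jA(g_j,t-\frac14)$. We rename $t-\frac14$ as $t$, and from now on
$\theta=1-\delta^2$. It suffices to prove
\begin{equation}\label{grid}
P\Big(\bigcup_jA(g_j,t)\Big)\le CK^{\delta^2}t^{-\theta/2}e^{-t}.
\end{equation}
Here $t\ge\frac34$, and either $K\le2$ or $h\ge1/(3\sqrt t)$.

\medskip\noindent\emph{Easy cases.}
Since $L\le\log(4/\theta)$, we have $K\le C\sqrt t/\theta$, and hence
$K^\theta\le Ct^{\theta/2}$. By \eqref{far} and the union bound, the left side of
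\eqref{grid} is at most
\[
CK^{\delta^2}t^{-\theta/2}e^{-t}\cdot t^\theta e^{-t^2/(18n)}.
\]
This proves \eqref{grid} if $t$ is below an absolute constant, if $\theta\log t\le1$, or if
$n\le t^{3/2}$. We assume that none of these holds. Then $K\le t$ and
$\bar x=x(\delta)\le t^{-1/4}\sqrt{\log t}$. Since $\gamma\le\delta^2+C\bar x$, it follows
that $K^\gamma\le CK^{\delta^2}$.

Let $m=\lceil3n/4\rceil$. For $g\in J$ we have $(n-m)x(g)^2\ge t/10$ and
$1-g^2-10x(g)\ge\theta-10\bar x>0$. Lemma \ref{missing} therefore gives
\begin{equation}\label{late}
P(A(g_j,t)|\F_m)\le Ct^{-\theta/2}e^{-t}M_m(g_j).
\end{equation}

\medskip\noindent\emph{Comparison of the sum with $F_m$.}
Given $\F_m$, call $\phi$ \emph{good} if
\[
|U_m-g|\le\tfrac18(1-g^2)\qquad\text{and}\qquad Y_m\le\tfrac14mx(1-g^2).
\]
Here $x=\sqrt{\kappa/2}\cosh\phi$, $y=\sqrt{\kappa/2}\sinh\phi$ and $Y_m=m(D_m+yU_m-x)$ are
regarded as functions of $\phi$. The first condition defines an interval, because
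$g\pm\frac18(1-g^2)$ are increasing in $g$. The second is a polynomial inequality of degree
at most four in $e^\phi$. So the good set is a union of at most five intervals.

Using $x'=y$ and $y'=x$, we find that on the good set
\[
(\log M_m)''=4\big(xY_m-mx^2(1-g^2)+3mx^2g(U_m-g)\big)
\le-\tfrac32mx^2(1-g^2)\le-\tfrac9{16}t.
\]
Within each good interval, the second differences of $\log M_m(g_j)$ are thus at most
$-1/16$. At a distance of $i$ grid steps from the largest term in that interval, the term is
smaller by a factor of at least $e^{i(i-1)/32}$. Consequently
\begin{equation}\label{good}
\sum_{j:\ \phi_j\text{ good}}M_m(g_j)\le C\max_jM_m(g_j)\le CF_m.
\end{equation}

If the second condition fails at $\phi_j$, then $\log M_m(g_j)>\frac32m\kappa\ge\frac98t$.
The probability that this happens for some $j$ is at most $Ke^{-9t/8}$. By \eqref{local},
the sum of the terms $M_m(g_j)$ at which the first condition fails has expectation at most
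$2Ke^{-\theta t/100}$. Combining these facts with \eqref{late}, \eqref{good} and
Lemma \ref{norm}, we obtain
\[
P\Big(\bigcup_jA(g_j,t)\Big)\le Ke^{-9t/8}
+Ct^{-\theta/2}e^{-t}\big(K^\gamma+Ke^{-\theta t/100}\big).
\]
Since $K\le t$ and $\theta>1/\log t$, this proves \eqref{grid}. \qed

\section{Proof of Theorem \ref{lower}}

In this section, the constants $c,C>0$ depend only on $\delta_0$, and $z=\sqrt{2t}$ is large.
The letter $s$ now denotes time. We write $O_1$ for a random variable whose $L^1$ norm, under
the measure being used, is at most $C$. Fix $\bar\omega\in(\arcsin\delta_0,\pi/2)$, and let
$\Pi$ be the projection onto $[-\bar\omega,\bar\omega]$. Write
$\arcsin J=[\omega_0-l,\omega_0+l]$. Then $cL\le l\le L\le1/\log z$.

\subsection{Reduction to Brownian motion}
Let $\beta$ be a Brownian motion on $[0,1]$ under $P$. Let $\omega$ be a process with values
in $[-\bar\omega,\bar\omega]$, progressively measurable for the filtration of $\beta$. Put
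\[
\mathcal D=\int_0^1\cos\omega\,d\beta,\qquad\mathcal U=\int_0^1\sin\omega\,ds.
\]
We claim that, for every open $\mathcal O\subset\mathbb R^2$, every $\varepsilon>0$ and all
large $n$, some binary sequence satisfies
$P((2\sqrt nD,U)\in\mathcal O)\ge P((\mathcal D,\mathcal U)\in\mathcal O)-\varepsilon$.

By approximation in $L^2$ and the portmanteau theorem, we may assume that $\omega$ is a step
process whose value on $(s_i,s_{i+1}]$ is a continuous function of
$\beta_{s_1},\dots,\beta_{s_i}$. For $ns_i<m\le ns_{i+1}$, let $X_m$ be Bernoulli with
conditional mean $p_m=(1-\sin\omega)/2$, where $\beta$ is replaced by the partial sums of
$(p_m-X_m)/\sqrt{np_m(1-p_m)}$. The central limit theorem holds uniformly for means in a
compact subset of $(0,1)$. Applied block by block, it shows that these partial sums converge
jointly in law to $(\beta_{s_i})_i$. Since $\cos\omega=2\sqrt{p_m(1-p_m)}$, the pair
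$(2\sqrt nD,U)$ converges in law to $(\mathcal D,\mathcal U)$. This proves the claim.

Put $B_s=\beta_s-zs$ and
\[
Z_s(\chi)=\frac1{\cos\chi}\int_0^s\cos\omega\,dB
-\frac z{\cos^2\chi}\int_0^s\big(1-\cos(\omega_r-\chi)\big)\,dr.
\]
Then $Z_1(\chi)\cos^2\chi=\mathcal D\cos\chi-z(1-\mathcal U\sin\chi)$, while $A(\sin\chi,t)$
is the event $2\sqrt nD\cos\chi\ge z(1-U\sin\chi)$. It therefore suffices to construct
$\omega$ and a random $\chi\in\arcsin J$ for which $P(Z_1(\chi)>0)$ obeys the required lower
bound.

\subsection{Selecting the bias}
On $[0,\frac12]$ we work under the measure $\widetilde P$ with density $e^{t/2+zB_{1/2}}$,
for which $B$ is a Brownian motion. If $lz\ge1$, put $K=lz$ and
$q=\sin\omega_0\cos\omega_0$. Otherwise put $K=1$ and $q=0$. In both cases $K\le z/\log z$.
Define
\[
\tau=s+K^{-2},\qquad N_s=q\int_0^s\frac{dB}\tau,\qquad
\widetilde\omega=\omega_0+\frac Nz,\qquad\omega=\Pi\widetilde\omega.
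\]
Let $\chi$ be the point of $\arcsin J$ nearest to $\widetilde\omega_{1/2}$, and write
$Z_s=Z_s(\chi)$ for $s\ge\frac12$. The variance of $N_{1/2}$ is at most $q^2K^2$. By Doob's
inequality, the event $H=\{\sup_{s\le1/2}|N_s|\le lz\}$ has probability at least $3/4$.

On $H$ we have $\omega=\widetilde\omega$ and $\chi=\widetilde\omega_{1/2}$. Since
$0\le1-\cos v\le v^2/2$, on $H$
\begin{equation}\label{SI}
\frac S{\cos\chi}\le z(B_{1/2}-Z_{1/2})\le\frac S{\cos\chi}+\frac I{2\cos^2\chi},
\end{equation}
where
\[
S=z\Big(B_{1/2}\cos\widetilde\omega_{1/2}-\int_0^{1/2}\cos\widetilde\omega\,dB\Big),\qquad
I=K^{-2}N_{1/2}^2+\int_0^{1/2}(N_s-N_{1/2})^2ds.
\]
Put $\Lambda=\int_0^{1/2}ds/\tau=2\log K+O(1)$ and $\Gamma=\int_0^{1/2}B\,dN$. The second
moment of $\Gamma$ is at most $\Lambda$. It\^o's formula and the identity
$\tau N_s-\int_0^sN_r\,dr=qB_s$ give
\[
I=2q\Gamma+q^2\Lambda,\qquad
S=-\int_0^{1/2}\sin\widetilde\omega\Big(B\,dN+\frac q\tau ds\Big)
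-\frac{q^2}{2z}\int_0^{1/2}\frac{B\cos\widetilde\omega}{\tau^2}ds.
\]
We have $\|\widetilde\omega_s-\omega_0\|_4\le CK/z$ and $\|B_s\|_4\le C\sqrt\tau$. Thus $S$
differs from $-(\Gamma+q\Lambda)\sin\omega_0$ by at most $C(K/z)(1+\Lambda)\le C$ in $L^1$.

In particular $\|S\|_1+\|I\|_1\le C\log z$. So replacing $\chi$ by $\omega_0$ on the right of
\eqref{SI} costs only $O_1$. After this replacement the terms in $\Gamma$ cancel, and on $H$
\[
z(B_{1/2}-Z_{1/2})\le-\tfrac12q\Lambda\tan\omega_0+O_1=-\sin^2\omega_0\,\log K+O_1.
\]
Also $Z_{1/2}1_H=O_1$ by \eqref{SI}. By Markov's inequality there is an event $H_1\subset H$,
determined at time $\frac12$, with $\widetilde P(H_1)\ge\frac12$, on which
\begin{equation}\label{stage1}
|Z_{1/2}|\le C,\qquad z(Z_{1/2}-B_{1/2})\ge\sin^2\omega_0\,\log K-C.
\end{equation}

\subsection{Steering to the boundary}
Condition on the path up to time $\frac12$, and assume that $H_1$ holds. Put $g=\sin\chi$ and
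$\theta=\cos^2\chi$. All integrals below are over $[\frac12,1]$. On this interval we redefine
\[
\tau=1-s+z^{-2},\qquad N=Z/\tau,\qquad\omega=\Pi\big(\chi+g\sqrt\theta\,N/z\big),
\]
and put
\[
\sigma=\frac{\cos\omega}{\cos\chi}\in[c,C],\qquad v=z(1-\sigma),\qquad
\psi=\frac{z^2}\theta\big(1-\cos(\omega-\chi)\big),\qquad h=\frac{\psi/z-N}\sigma.
\]
The equation $dZ=\sigma\,dB-(\psi/z)\,ds$ has bounded Lipschitz coefficients for fixed $z$,
so $\omega$ is well defined. We have $z|\omega-\chi|\le|N|$, and $\Pi$ acts only when
$|N|\ge cz$. Taylor's formula therefore gives, for all values of $N$, the bound
$|v|+|h|\le C|N|$ and
\begin{equation}\label{taylor}
v=g^2N+O(N^2/z),\qquad h=-N+O(N^2/z),\qquad\psi=\tfrac12g^2N^2+O(|N|^3/z).
\end{equation}

Let $Q$ be the measure under which $dW=dB-h\,ds$ defines a Brownian motion. Girsanov's
theorem applies because $|h|\le Cz^2|Z|$ and $\sup_s|Z_s|$ has Gaussian tails, so that
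Novikov's condition holds on short intervals. Under $Q$,
\[
dZ=\sigma\,dW-N\,ds,\qquad dN=\sigma\,dW/\tau.
\]
The Burkholder--Davis--Gundy inequality gives $\|N_s\|_4\le C\tau^{-1/2}$. Since
$zN=\psi-z\sigma h$,
\[
\log\frac{dQ}{dP}=\int(z+h)\,dW+\frac12\int(z+h)^2ds=\frac t2+z(Z_1-Z_{1/2})+\Xi,
\]
where $\Xi=\int(h+v)\,dW+\int(vh+\frac12h^2+\psi)\,ds$. The moment bound implies
\begin{equation}\label{errors}
\frac1{z^2}\int E_QN^4\,ds\le C,\qquad
\frac1z\int E_Q\Big(|N|^3+\frac{|N|}\tau\Big)ds\le C,\qquad\sup_sE_Q(\tau N^2)\le C.
\end{equation}
By \eqref{taylor} and \eqref{errors},
\[
\Xi=\theta\Big(-\int N\,dW+\frac12\int N^2ds\Big)+O_1.
\]
It\^o's formula gives $d(\tau N^2/2)=\sigma N\,dW-\frac12N^2ds+\frac{\sigma^2}{2\tau}ds$.
Using $|\sigma-1|\le C|N|/z$ and \eqref{errors} again, we conclude that
\[
\Xi=\theta\int\frac{ds}{2\tau}+O_1=\theta\log z+O_1.
\]

Next, $zZ_1=N_1/z=\zeta+O(1/z)$, where $\zeta=z^{-1}\int\sigma\,dW/\tau$. The variable $\zeta$
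has mean zero, variance at least $c$ and fourth moment at most $C$. H\"older's inequality
gives $E_Q\zeta_+=\frac12E_Q|\zeta|\ge c$, and the Paley--Zygmund inequality then gives
$Q(Z_1>0)\ge c$ for large $z$. By Markov's inequality, the event
$\{Z_1>0,\ zZ_1+\Xi\le\theta\log z+C\}$ still has $Q$-probability at least $c/2$ when $C$ is
large. Hence, on $H_1$,
\[
P\big(Z_1>0\,\big|\,(\beta_s)_{s\le1/2}\big)\ge c\,z^{-\theta}e^{-t/2+zZ_{1/2}}.
\]

We multiply by $dP/d\widetilde P=e^{-t/2-zB_{1/2}}$, integrate over $H_1$ with respect to
$\widetilde P$, and use \eqref{stage1}. Both $\sin^2\omega_0$ and $1-\theta$ are
$\delta^2+O(1/\log z)$, and $1\le K\le z$. Therefore
\[
P(Z_1>0)\ge cK^{\delta^2}z^{-(1-\delta^2)}e^{-t}.
\]
Since $K\ge c(1+L\sqrt t)$, the theorem follows. \qed

\section{Comparison}

We first consider a single guess. For $g=0$, the boundary is constant, and the factor
$t^{-1/2}$ in Theorem \ref{main} is known. It follows from the normal domination theorem of
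Pinelis \cite{Pinelis}, which continues the work of Talagrand \cite{Talagrand} and Bentkus
\cite{Bentkus}. For $g\ne0$, Theorems \ref{main} and \ref{lower} show that the correct factor
is $t^{-(1-g^2)/2}$. It lies strictly between the factor $1$ in \eqref{kato} and the Gaussian
factor $t^{-1/2}$.

We next consider a range of guesses. Let $\bar X$ and $\bar p$ be the averages of the $X_m$
and the $p_m$, and consider the event
\[
\{\,n\kl(\bar X\|\bar p)\ge t,\ \ \bar p>\bar X,\ \ |U|\le\delta\,\}
\]
for fixed $\delta\in(0,1)$ and large $t\le\sqrt n$. The mixture bound of
\cite[Eqs.~(8) and (11)]{MZTC} carries the factor $(1+nw^2/(2\pi))^{1/2}$, where $w$ is the
length of the interval of Chernoff parameters that is mixed. On the boundary of the event, the
optimal parameter is about $4x(U)$. So $w$ is at least of order $\sqrt{t/n}$, and the bound is
at least of order $t^{1/2}e^{-t}$.

On the other hand, the Taylor formula in Lemma \ref{step} gives $\kl=k+O_\delta(d^4)$ for
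$|u|\le\delta$ and small $d$. The event is therefore contained in
$A([-\delta,\delta],t-C_\delta)$. Corollary \ref{threshold} improves the mixture bound by a
factor of order $t^{1-\delta^2}(\log t)^{\delta^2}$. The gain shrinks as $\delta$ approaches
$1$, that is, for very sparse data, and Theorem \ref{lower} shows that this is unavoidable.

This comparison concerns orders of magnitude. For moderate $t$, a well-tuned mixture can be
numerically smaller than our explicit bounds. For $t$ much larger than $\sqrt n$, the exact
relative entropy used in \cite{MZTC} matters more than any power of $t$.

Storopoli \cite{Storopoli} recently found exact suprema for constant thresholds on the two
sums and, for binary variables, for count-dependent thresholds. They are expressed through a
Poisson process and are taken over all lengths $n$. They therefore do not reflect the factor
$1-p$ in the variance $p(1-p)$, which \eqref{kato} exploits. The exponents $\delta^2$ and
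$1-\delta^2$ belong to the problem in which the length is prescribed.

\section{Discussion and Conclusion}

Under Kato's premise alone, we have determined the order of the worst-case probability, both
for one guess and for a guess chosen afterwards from a fixed interval. For large $t$, the
envelope of the linear boundaries with $|g|\le\delta$ keeps the bound $e^{-t}$ exactly when
$\delta\le1/\sqrt2$. Without any prior knowledge, the optimal correction to the level $T$ is
$(g^2-\frac12)\log T$ to leading order.

Some problems remain. We have not found the optimal constants, nor the smallest $t$ from which
the bound $e^{-t}$ holds when $\delta\le1/\sqrt2$. Our lower bound takes $n$ large after $t$ is
fixed, so it proves optimality among bounds that are uniform in $n$; it does not describe the
case where $t$ is proportional to $n$. Finally, we have not treated Kato's second problem, in
which the range of $X_m$ depends on the past.

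\end{document}
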